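# Sharp Oracle Inequalities for Covariance-Driven Regression Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Covariance-driven regression trees (CovRT) split each node where the covariance between the response and the split indicator is largest in absolute value. Their known oracle inequality, which is shared with CART, bounds the risk at depth $K$ by $2\|g-g^*\|^2+2\|g\|_{\mathrm{TV}}^2/(K+3)$ plus an estimation term. Under the same assumptions, we replace this bound by $\{\|g-g^*\|^2+\theta^2\|g\|_{\mathrm{TV}}^2/(4K)\}/\sin^2\theta$ for any $\theta\in(0,\pi/2]$, and we show that every member of this family is asymptotically sharp for CovRT. We then prove that the minimax risk of single trees over high-dimensional additive models of total variation $V$ is $(1+o(1))V^2/(4\log_2N)$, and that CovRT and CART both attain it. A second oracle inequality for CovRT has a term that decays exponentially in the depth. It gives polynomial rates for sparse additive models with piecewise monotone components and bounded design densities, without a sufficient impurity decrease condition.

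## 1. Introduction

A regression tree predicts by averaging the responses in the cells of a recursively built partition. In practice the partition is grown one split at a time, most often by the CART rule of Breiman et al. (1984), which maximizes the immediate drop in training error. Zhang and Ma (2026) proposed CovRT, which maximizes a squared covariance instead and so discourages very unequal splits. For either rule, a basic question is how much accuracy is lost by choosing the splits greedily.

For additive models, Scornet et al. (2015) proved that CART is consistent, and Klusowski and Tian (2024) proved an oracle inequality valid for every covariate distribution. The main theorem of Zhang and Ma (2026, Theorem 4) is the same inequality for CovRT:

$$
\mathbb E\|\hat g_K-g^*\|^2\le 2\inf_{g\in\mathcal G^1}\left\{\|g-g^*\|^2+\frac{\|g\|_{\mathrm{TV}}^2}{K+3}+C\,\frac{2^K\log^2(N)\log(Np)}{N}\right\}. \tag{1}
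$$

Both proofs use a recursion for the excess training error, as in the analysis of the orthogonal greedy algorithm by Barron et al. (2008). Single trees are known to be inefficient for additive models (Kalai, 2004; Tan et al., 2022), and faster rates need further structure. Chi et al. (2022), Mazumder and Wang (2023) and Xu, Cai and Tan (2026) obtain such rates for CART by assuming sufficient impurity decrease (SID). Zhang and Luo (2025) obtain decay of order $2^{-2\lfloor K/p\rfloor/3}$ for a rule that cycles through all $p$ coordinates. Xu, Ghosh and Tan (2026) treat globally optimized trees.

This paper improves (1) in two ways, without changing the algorithm. First, we find the best possible pairs of constants in its first two terms. This gives the exact worst-case risk of CovRT at every level of misspecification. For additive $g^*$, the bound improves asymptotically by a factor of eight and matches a lower bound that holds for all trees, so greedy splitting costs nothing to first order in the worst case. Second, we prove an oracle inequality with exponential decay in $K$, for comparison functions whose mean absolute deviation is controlled by the CovRT criterion. For several natural classes, it improves the rate from $1/\log N$ to a power of $N$.

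## 2. Framework and Notation

The data $\mathcal D=\{(\mathbf x_i,y_i)\}_{i=1}^N$, with $N\ge3$, are independent copies of $(\mathbf x,y)\in\mathbb R^p\times\mathbb R$. Let $g^*(\mathbf x)=\mathbb E(y\mid\mathbf x)$ and $\varepsilon=y-g^*(\mathbf x)$. As for (1), we assume that for some $B,\sigma>0$,

$$
|g^*|\le B,\qquad \mathbb P(|\varepsilon|\ge u)\le2e^{-u^2/(2\sigma^2)}\quad(u\ge0). \tag{2}
$$

The distribution of $\mathbf x$ is arbitrary unless stated otherwise.

We write $\|\cdot\|$ and $\|\cdot\|_1$ for the population $L_2$ and $L_1$ norms. The empirical $L_2$ norm and inner product are $\|\cdot\|_{\mathcal D}$ and $\langle\cdot,\cdot\rangle_{\mathcal D}$, and $\widehat{\mathcal R}(g)=\|y-g\|_{\mathcal D}^2$.

The class $\mathcal G^1$ consists of the functions $g(\mathbf x)=\sum_jg_j(x_j)$ whose components have bounded variation. The quantity $\|g\|_{\mathrm{TV}}$ is the infimum of $\sum_j\mathrm{TV}(g_j)$ over such representations.

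A *box* is an intersection of sets of the form $\{x_j\le s\}$ or $\{x_j>s\}$. A subscript $\mathrm t$ on an expectation, variance or covariance means conditioning on $\mathbf x\in\mathrm t$, and a hat marks the sample version. A *tree function* is a function that is constant on each leaf of a binary tree with axis-aligned splits. Finally, put

$$
\Delta=\frac{2^K\log(N)\log(Np)}{N}.
$$

## 3. Regression Tree Construction

Let a node $\mathrm t$ contain $N_{\mathrm t}$ observations. A split $(j,s)$ divides it into $\mathrm t_L=\mathrm t\cap\{x_j\le s\}$ and $\mathrm t_R=\mathrm t\setminus\mathrm t_L$, with sample proportions $\widehat P_L$ and $\widehat P_R$. CovRT maximizes

$$
\widehat{\mathcal{CS}}(j,s,\mathrm t)=\widehat{\operatorname{Cov}}_{\mathrm t}\{y,I(x_j\le s)\}^2=\widehat P_L^2\widehat P_R^2(\bar y_{\mathrm t_L}-\bar y_{\mathrm t_R})^2 .
$$

CART maximizes the drop in within-node training error,

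$$
\mathcal{IG}(j,s,\mathrm t)=\frac{\widehat{\mathcal{CS}}(j,s,\mathrm t)}{\widehat P_L\widehat P_R}\ge4\,\widehat{\mathcal{CS}}(j,s,\mathrm t). \tag{3}
$$

A node of depth less than $K$ is split whenever $N_{\mathrm t}>n_{\min}$ and its covariate vectors are not all equal. Ties are broken by any fixed rule. The fit $\hat g_K$ equals the mean response on each leaf. Throughout, $K\ge1$, and $C$ denotes a constant depending only on $B$, $\sigma$ and $n_{\min}$.

The population counterpart of the CovRT criterion is the square of

$$
c_f(\mathrm t)=\sup_{j,s}\big|\operatorname{Cov}_{\mathrm t}\{f,I(x_j\le s)\}\big|.
$$

It is linked to additive functions by the following inequality, versions of which underlie the arguments of Kalai (2004), Klusowski and Tian (2024) and Zhang and Ma (2026).

**Lemma 1.** *Under any probability measure, including the empirical one, $|\operatorname{Cov}_{\mathrm t}(f,g)|\le\|g\|_{\mathrm{TV}}\,c_f(\mathrm t)$ for every integrable $f$ and every $g\in\mathcal G^1$.*

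## 4. Statistical Properties of CovRT

### 4.1 Oracle Inequality

We begin with a lemma on nested projections, deduce an empirical risk bound, and then pass to the prediction risk. All proofs are in the Appendix. In place of the usual recursion, the lemma tracks the inner product of the residual with the comparison function, using a weight that grows with the depth.

**Lemma 2 (Nested projections).** *Let $\Pi_0,\dots,\Pi_K$ be orthogonal projections onto increasing subspaces of a real Hilbert space. Suppose that vectors $y,g$ and a number $V\ge0$ satisfy*

$$
2\langle y-\Pi_{k-1}y,g\rangle\le V\,\|(\Pi_k-\Pi_{k-1})y\|,\qquad k=1,\dots,K. \tag{4}
$$

*Then, for every $\theta\in(0,\pi/2]$,*

$$
\sin^2\theta\,\|y-\Pi_Ky\|^2\le\|y-g\|^2+\frac{\theta^2V^2}{4K}.
$$

**Theorem 1 (Empirical risk bound).** *For CovRT or CART with $n_{\min}=1$, every $g\in\mathcal G^1$ and every $\theta\in(0,\pi/2]$,*

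$$
\widehat{\mathcal R}(\hat g_K)\le\frac1{\sin^2\theta}\left\{\widehat{\mathcal R}(g)+\frac{\theta^2\|g\|_{\mathrm{TV}}^2}{4K}\right\}.
$$

For $\theta<\pi/2$, the leading factor also multiplies the noise in $\widehat{\mathcal R}(g)$, so the usual passage to prediction risk does not work. We avoid this by applying Lemma 2 to a projection of the response.

**Theorem 2 (Oracle inequality).** *Assume (2). For CovRT or CART, every $g\in\mathcal G^1$ and every $\theta\in(0,\pi/2]$,*

$$
\big(\mathbb E\|\hat g_K-g^*\|^2\big)^{1/2}\le\frac1{\sin\theta}\left[\left\{\|g-g^*\|^2+\frac{\theta^2\|g\|_{\mathrm{TV}}^2}{4K}\right\}^{1/2}+C\sqrt\Delta\right]. \tag{5}
$$

Three choices of $\theta$ show how this compares with (1).

* For $\theta=1$, use $\sin^21>2/3$ and $(u+v)^2\le\frac43u^2+4v^2$. The risk is at most $2\|g-g^*\|^2+\|g\|_{\mathrm{TV}}^2/(2K)+C\Delta$. This implies (1) at every depth, with one logarithm fewer.

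* For $\theta=\pi/2$, the leading constant is one. The infimum below is at most $B^2$, by taking $g=0$, so squaring (5) gives
$$
\mathbb E\|\hat g_K-g^*\|^2\le\inf_{g\in\mathcal G^1}\left\{\|g-g^*\|^2+\frac{\pi^2\|g\|_{\mathrm{TV}}^2}{16K}\right\}+C(\sqrt\Delta+\Delta). \tag{6}
$$

* If $\|g^*\|_{\mathrm{TV}}\le V$ for a fixed $V>0$ and $K\Delta\to0$, letting $\theta$ tend to zero slowly bounds the risk by $(1+o(1))V^2/(4K)$.

### 4.2 Optimality

Suppose that $\|g\|_{\mathrm{TV}}\le1$ and $\|g-g^*\|^2\le a/(4K)$ for some $a>0$. When $K\Delta\to0$, Theorem 2 bounds the risk by $\{\Psi(a)+o(1)\}/(4K)$, where

$$
\Psi(a)=\min_{0<\theta\le\pi/2}\frac{a+\theta^2}{\sin^2\theta}.
$$

The function $\theta(\tan\theta-\theta)$ increases from $0$ to $\infty$ on $(0,\pi/2)$. Differentiation shows that the minimizer and the minimum are given by

$$
a=\theta(\tan\theta-\theta),\qquad \Psi(a)=\frac{\theta}{\sin\theta\cos\theta}. \tag{7}
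$$

The next theorem shows that this whole curve is attained.

**Theorem 3 (Sharpness).** *Fix $a>0$ and $\eta>0$, and let $K=K_N\to\infty$ with $2^K\le N/\log^8N$. There are noiseless distributions, with $O(K^2)$ binary covariates and uniformly bounded $g^*$, and functions $g\in\mathcal G^1$ with $\|g\|_{\mathrm{TV}}\le1$, such that for all large $N$ the CovRT fit satisfies*

$$
\|g-g^*\|^2\le\frac a{4K},\qquad \mathbb E\|\hat g_K-g^*\|^2\ge\frac{\Psi(a)-\eta}{4K}.
$$

By (7), every $\theta\in(0,\pi/2)$ is the minimizer for some $a$. Moreover, $\Psi(a)-a=\theta^2+\theta\cot\theta$ tends to $\pi^2/4$ as $a\to\infty$. Hence the constant $\theta^2/4$ in (5) cannot be lowered for any $\theta$, and $\pi^2/16$ is optimal in (6).

For additive $g^*$, no other tree method does better. Let $\mathcal P$ be the set of distributions satisfying (2) with $g^*\in\mathcal G^1$ and $\|g^*\|_{\mathrm{TV}}\le V$, where $0<V\le2B$ is fixed.

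**Theorem 4 (Exact minimax risk of trees).** *Suppose that $p/\log N\to\infty$ and $\log p=N^{o(1)}$. Then*

$$
\inf_{\hat f}\sup_{\mathcal P}\mathbb E\|\hat f-g^*\|^2=(1+o(1))\frac{V^2}{4\log_2N},
$$

*where the infimum is over all estimators that return a tree function with at most $N$ leaves, of any depth. CovRT and CART attain this risk with $K=\lfloor\log_2\{N/(\log^3(N)\log(Np))\}\rfloor$.*

### 4.3 Exponential Decay in the Depth

By Theorem 4, a faster rate must use more about $g$ than its total variation. Write $A_f(\mathrm t)=\mathbb E_{\mathrm t}|f-\mathbb E_{\mathrm t}f|$ for the mean absolute deviation. Let $\chi(g)$ be the smallest $\chi\ge2$ such that

$$
A_g(\mathrm t)\le\chi\,c_g(\mathrm t)\quad\text{for every box of positive probability},
$$

and put $\chi(g)=\infty$ if there is none.

Finiteness of $\chi(g)$ does not force a split to remove a fixed fraction of the variance. We therefore measure progress by

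$$
\Phi(\mathrm t)=\min_{u\in\mathbb R}\left[\{\mathbb E_{\mathrm t}(g^*-u)_+\}^{1/2}+\{\mathbb E_{\mathrm t}(u-g^*)_+\}^{1/2}\right].
$$

The idea of a square-root potential comes from the analysis of binary classification trees by Kearns and Mansour (1999). Minimizing over the level $u$ makes it work for real-valued functions.

**Lemma 3 (Contraction).** *We have $A_{g^*}(\mathrm t)/2\le\Phi(\mathrm t)^2\le2A_{g^*}(\mathrm t)$. If a split has population proportions $P_L,P_R$ and $|\operatorname{Cov}_{\mathrm t}\{g^*,I(x_j\le s)\}|=c>0$, then*

$$
P_L\Phi(\mathrm t_L)+P_R\Phi(\mathrm t_R)\le\Phi(\mathrm t)\exp\left\{-\frac{c^2}{8A_{g^*}(\mathrm t)^2}\right\}.
$$

The contraction is governed by the covariance itself, which is what CovRT maximizes.

**Theorem 5 (Exponential oracle inequality).** *Assume (2). For every $g\in\mathcal G^1$ with $\chi(g)<\infty$ and every $\eta\in(0,1]$, CovRT satisfies*

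$$
\begin{aligned}
\mathbb E\|\hat g_K-g^*\|^2\le{}&\|g-g^*\|^2+4\eta\|g\|_{\mathrm{TV}}\|g-g^*\|_1+2B^2\exp\left\{-\frac{\eta^2K}{128\chi(g)^2}\right\}\\
&+C\left(\|g\|_{\mathrm{TV}}\sqrt{K\Delta}+K\Delta\right).
\end{aligned}
$$

The condition concerns only $g$, and $g^*$ need not be additive. To verify it, say that $g=\sum_{j\in S}g_j(x_j)\in\mathcal G^1$ has *at most $m$ crossings* if

$$
\sum_{j\in S}\sup_u\mathrm{TV}\{I(g_j>u)\}\le m .
$$

A monotone component contributes at most one, and a component with $k$ monotone pieces contributes at most $2k-1$. Jumps, flat stretches and arbitrarily short pieces are allowed.

**Proposition 1.** *Let $m\ge1$.*

*(a) If $g$ has at most $m$ crossings and the covariates are independent, then $\chi(g)\le2m$.*

*(b) Let $g=\sum_{j\in S}g_j$ have at most $m$ crossings. Suppose that, given the other covariates, $\mathbf x_S$ has a density with respect to a fixed product probability measure, with values in $[\lambda,\kappa\lambda]$ for some $\lambda>0$. Then $\chi(g)\le16\kappa^4|S|m$.*

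*(c) If $g$ is a linear combination of a constant and $m$ indicators $I(x_j\le s)$, then $\chi(g)\le(m+1)^{(m+1)/2}$ for every covariate distribution.*

Taking $g=g^*$ and $\eta=1$ in Theorem 5 gives the following rate.

**Corollary 1 (Polynomial rate).** *Suppose that $\|g^*\|_{\mathrm{TV}}\le V$, $\chi(g^*)\le\chi$ and $\log p=O(N^{1-\xi})$, for fixed $V$, $\chi$ and $\xi\in(0,1)$. Then CovRT with $K=\lfloor(\xi/2)\log_2N\rfloor$ has risk $O(N^{-\xi/(180\chi^2)})$.*

At the same depth, (1) gives only $O(1/\log N)$. Two examples put the corollary in context.

**Example 1 (No uniform SID constant).** Let $\mathbf x$ be uniform on $[0,1]^p$ and $g^*=I(|x_1-1/2|\le h)$. The best root split removes only a fraction $O(h)$ of the variance, so the SID constant tends to zero with $h$. In contrast, $\chi(g^*)\le4$ for every $h$.

**Example 2 (The exponent has the right order).** Let the $x_j$ be independent Bernoulli$(1/2)$ variables. Take $g^*=\sum_{j\le p}\lambda^jx_j$ with $\lambda=(1-4/\chi^2)^{1/2}$ and $\chi>2$. If $j$ is the first coordinate that is not constant on a box, then $c_{g^*}=\lambda^j/4$ and $A_{g^*}\le\lambda^j/(2\sqrt{1-\lambda^2})$ on that box. Hence $\chi(g^*)\le\chi$. For $p>K$, each leaf of a depth-$K$ tree leaves one of $x_1,\dots,x_{K+1}$ free, so every such tree has error at least $(1-4/\chi^2)^{K+1}/4$. The exponent $K/\chi^2$ is therefore optimal up to a constant factor.

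## 5. Discussion

Theorems 2–4 determine the first-order worst-case risk of CovRT in the setting of (1), and Theorem 5 identifies classes on which it converges much faster. Lemma 2 also applies outside trees. The orthogonal greedy algorithm satisfies (4) with $V$ equal to twice the variation norm of $g$, so the constant $4$ in the oracle bound of Barron et al. (2008) for that algorithm can be replaced by $\pi^2/4$.

The results have three limitations. First, Theorem 4 concerns single trees, and other estimators achieve polynomial rates on additive classes (Kalai, 2004). Second, our lower bounds use a growing number of covariates, so we do not determine the sharp constants in fixed dimension. Third, the numerical constants in Theorem 5 are not optimized, and when SID holds with a good constant the known exponents for CART can be larger.

# Appendix

## A. Additional theoretical results

This section collects standard truncation and concentration estimates. Similar bounds appear in Mazumder and Wang (2023), Xu, Ghosh and Tan (2026) and Xu, Cai and Tan (2026).

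Let $U=B+4\sigma\sqrt{\log N}$. Let $\tilde y$ be $y$ clipped to $[-U,U]$, and let $\tilde g_K$ be the tree fitted to the clipped responses. By (2), $\mathbb P(|y|>U)\le2N^{-8}$, so Cauchy–Schwarz gives $\mathbb E\{y^2I(|y|>U)\}\le CN^{-4}$. The two fits agree unless $\max_i|y_i|>U$, and in that case $|\hat g_K-g^*|\le2\max_i|y_i|$. Hence

$$
\|y-\tilde y\|\le CN^{-2},\qquad \mathbb E\|\hat g_K-g^*\|^2\le\mathbb E\|\tilde g_K-g^*\|^2+CN^{-3}. \tag{8}
$$

**Proposition 2.** *For a sufficiently large constant $C$, put*

$$
\zeta(\mathrm t)=C\left\{\frac{K\log(N)\log(Np)}{N\,\mathbb P(\mathrm t)}\right\}^{1/2}.
$$

*With probability at least $1-C/N$, the following statements hold.*

*(i) Every tree function $h$ of depth at most $K$ with $|h|\le U$ satisfies $\|h-g^*\|\le\|h-g^*\|_{\mathcal D}+C\sqrt\Delta$.*

*(ii) Let $\mathrm t$ be any box of positive probability defined by at most $K$ inequalities. If $N_{\mathrm t}\le n_{\min}$, then $\zeta(\mathrm t)\ge B$. If $N_{\mathrm t}\ge1$, then $|\widehat{\mathbb E}_{\mathrm t}\tilde y-\mathbb E_{\mathrm t}g^*|\le\zeta(\mathrm t)$.*

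*(iii) If such a box is defined by at most $K-1$ inequalities and $N_{\mathrm t}\ge1$, then for all $j$ and $s$,*

$$
\big|\widehat{\operatorname{Cov}}_{\mathrm t}\{\tilde y,I(x_j\le s)\}-\operatorname{Cov}_{\mathrm t}\{g^*,I(x_j\le s)\}\big|\le\zeta(\mathrm t).
$$

*Proof.* For a fixed function $\varphi$ with values in $[0,1]$, Bernstein's inequality gives $|\widehat{\mathbb E}\varphi-\mathbb E\varphi|\le(2u\,\mathbb E\varphi/N)^{1/2}+u/N$ with probability at least $1-2e^{-u}$. On this event, the square roots of the two means differ by at most $3\sqrt{u/N}$. Suppose that a class is covered by $M$ brackets $0\le\varphi_-\le\varphi_+\le1$ of width $\mathbb E(\varphi_+-\varphi_-)\le\rho$. A union bound shows that, with probability at least $1-4/N$,

$$
\sup_\varphi\big|(\widehat{\mathbb E}\varphi)^{1/2}-(\mathbb E\varphi)^{1/2}\big|\le\sqrt\rho+3\sqrt{\log(MN)/N}. \tag{9}
$$

For each $j$, the open and closed half-lines at the quantiles of $x_j$ give at most $N$ brackets of width $1/N$ for the indicators $I(x_j\le s)$.

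For (i), pad each tree to a complete tree of depth $K$. Classify it by the coordinate and bracket of each split, and by the interval containing each leaf value in a grid of mesh $2U/N$. There are at most $(N^2p)^{2^K}$ classes. Trees in one class differ by at most $2U/N$ outside a fixed set of probability at most $2^K/N$. The functions $(h-g^*)^2/(4U^2)$ from one class therefore lie in a bracket of width $(2^K+4)/N$. Now apply (9) and $U^2\le C\log N$.

For (ii) and (iii), put $w=(\tilde y+U)/(2U)$. The functions $I_{\mathrm t}$ and $wI_{\mathrm t}$, over boxes defined by at most $K$ inequalities, are covered by $2(2Np+1)^K$ brackets of width $K/N$. For them, the right side of (9) is at most $\delta=C\{K\log(Np)/N\}^{1/2}$. If $N_{\mathrm t}\le n_{\min}$, it follows that $\mathbb P(\mathrm t)^{1/2}\le C\delta$, which gives the first claim of (ii).

Now let $N_{\mathrm t}\ge1$, and let $\varphi\le I_{\mathrm t}$ be one of these functions. The square roots of $\widehat{\mathbb E}_{\mathrm t}\varphi$ and $\mathbb E_{\mathrm t}\varphi$ lie in $[0,1]$ and differ by at most $2\delta/\mathbb P(\mathrm t)^{1/2}$. Hence

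$$
|\widehat{\mathbb E}_{\mathrm t}\varphi-\mathbb E_{\mathrm t}\varphi|\le4\delta/\mathbb P(\mathrm t)^{1/2}.
$$

Apply this to $wI_{\mathrm t}$ for (ii), and also to $I_{\mathrm t_L}$ and $wI_{\mathrm t_L}$ for (iii). The sample mean and covariances of $\tilde y$ are then within $24U\delta/\mathbb P(\mathrm t)^{1/2}$ of their population values. By (8), replacing $\tilde y$ with $y$ changes those values by at most $CN^{-2}/\mathbb P(\mathrm t)^{1/2}$. Replacing $y$ with $g^*$ does not change them. ∎

## B. Proof of the main results

### B.1 Proof of Lemma 1

Write $g_j=u_j-v_j$, with $u_j,v_j$ nondecreasing and $\mathrm{TV}(u_j)+\mathrm{TV}(v_j)=\mathrm{TV}(g_j)$. Up to a constant, $u_j$ is the integral of $I(u_j>z)$ over an interval of levels $z$ of length $\mathrm{TV}(u_j)$, and likewise for $v_j$. Each such indicator is a pointwise limit of indicators $I(x_j>s)$, so its covariance with $f$ is at most $c_f(\mathrm t)$ in absolute value. Integrate, sum over $j$, and take the infimum over representations of $g$. ∎

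### B.2 Proof of Lemma 2

Put

$$
u_k=(\Pi_k-\Pi_{k-1})y,\qquad v_k=(\Pi_k-\Pi_{k-1})g,\qquad b_k=\langle y-\Pi_ky,g\rangle,
$$

so that $b_k=b_{k-1}-\langle u_k,v_k\rangle$. Let $\theta_k=k\theta/K$ and $F_k=2(1-\cos\theta_k)b_k$. Expanding the squares gives

$$
\begin{aligned}
F_k-F_{k-1}-\|u_k-v_k\|^2={}&2(\cos\theta_{k-1}-\cos\theta_k)b_{k-1}\\
&-\sin^2\theta_k\,\|u_k\|^2-\|v_k-(\cos\theta_k)u_k\|^2 .
\end{aligned}
$$

We have $0\le\cos\theta_{k-1}-\cos\theta_k\le(\theta/K)\sin\theta_k$. By (4), the right side is therefore at most

$$
\frac{\theta V}K\sin\theta_k\,\|u_k\|-\sin^2\theta_k\,\|u_k\|^2\le\frac{\theta^2V^2}{4K^2}.
$$

Since $F_0=0$, summation gives $F_K\le\sum_k\|u_k-v_k\|^2+\theta^2V^2/(4K)$.

Now put $u=y-\Pi_Ky$ and $v=g-\Pi_Kg$. Then $b_K=\langle u,v\rangle$, and

$$
\sin^2\theta\,\|u\|^2=\|u-v\|^2+F_K-\|v-(\cos\theta)u\|^2\le\|u-v\|^2+F_K .
$$

The vectors $u-v$ and $u_k-v_k$ are the projections of $y-g$ onto mutually orthogonal subspaces. Their squared norms sum to at most $\|y-g\|^2$, which completes the proof. ∎

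### B.3 Proof of Theorem 1

Use the empirical inner product, and let $\Pi_k$ average over the leaves of the depth-$k$ tree. Put $V=\|g\|_{\mathrm{TV}}$ and $\widehat{\mathcal{CS}}(\mathrm t)=\max_{j,s}\widehat{\mathcal{CS}}(j,s,\mathrm t)$. By (3), the split chosen by either algorithm has impurity gain at least $4\widehat{\mathcal{CS}}(\mathrm t)$. A node that cannot be split has $\widehat{\mathcal{CS}}(\mathrm t)=0$. Summing over the leaves of the depth-$(k-1)$ tree, Lemma 1 and Jensen's inequality give

$$
\begin{aligned}
2\langle y-\Pi_{k-1}y,g\rangle_{\mathcal D}&=2\sum_{\mathrm t}\frac{N_{\mathrm t}}N\widehat{\operatorname{Cov}}_{\mathrm t}(y,g)\\
&\le V\Big\{\sum_{\mathrm t}\frac{N_{\mathrm t}}N\,4\widehat{\mathcal{CS}}(\mathrm t)\Big\}^{1/2}\le V\|(\Pi_k-\Pi_{k-1})y\|_{\mathcal D}.
\end{aligned}
$$

This is (4), so Lemma 2 applies. ∎

### B.4 Proof of Theorem 2

By (8), it suffices to treat $\tilde g_K$. Extend its tree by continuing to split, down to depth $K$, the nodes that were stopped because $N_{\mathrm t}\le n_{\min}$. Let $\Pi_k$ be the empirical projections of the extended tree. By Section B.3, (4) holds for $\tilde y$ and $g$, with $V=\|g\|_{\mathrm{TV}}$. The extension changes the fit at no more than $n_{\min}2^K$ observations, so

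$$
\|\tilde g_K-\Pi_K\tilde y\|_{\mathcal D}^2\le4U^2n_{\min}2^K/N\le C\Delta. \tag{10}
$$

Let $\tilde f=\mathbb E(\tilde y\mid\mathbf x)$ and $e=\tilde y-\tilde f$. Let $W\subset\mathbb R^N$ be spanned by $g$, $\tilde f$ and the leaf indicators of the extended tree, all evaluated on the sample. Put

$$
y^\circ=\Pi_W\tilde y=\tilde f+\Pi_We .
$$

Because $W$ contains $g$ and the range of every $\Pi_k$, we have $\Pi_ky^\circ=\Pi_k\tilde y$ and $\langle y^\circ,g\rangle_{\mathcal D}=\langle\tilde y,g\rangle_{\mathcal D}$. Thus (4) also holds for $y^\circ$. With $Z=\|y^\circ-g^*\|_{\mathcal D}$, Lemma 2 and the triangle inequality give

$$
\sin\theta\,\|\Pi_K\tilde y-g^*\|_{\mathcal D}\le\left\{\|g-g^*\|_{\mathcal D}^2+\frac{\theta^2V^2}{4K}\right\}^{1/2}+2Z. \tag{11}
$$

To bound $Z$, condition on the covariates. Trees of depth at most $K$ partition the sample in at most $(Np)^{2^K}$ ways. So $W$ belongs to a fixed list of at most that many subspaces, each of dimension at most $2^K+2$.

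The $e_i$ are independent and centered, and each lies in an interval of length $2U$. Let $W'$ be a subspace in the list, and let $\gamma$ be an independent standard Gaussian vector in $W'$. With $|\cdot|$ the Euclidean norm, Hoeffding's lemma gives

$$
\mathbb E\exp\frac{|\Pi_{W'}e|^2}{4U^2}=\mathbb E\exp\frac{\gamma^\top e}{\sqrt2\,U}\le\mathbb E\exp\frac{|\gamma|^2}4=2^{\dim(W')/2}.
$$

Summing over the list and applying Jensen's inequality yields

$$
\mathbb E\|\Pi_We\|_{\mathcal D}^2\le\frac{4U^2}N\{2^K\log(Np)+2^K+2\}\le C\Delta .
$$

Since $\|\tilde f-g^*\|\le CN^{-2}$ by (8), we obtain $\mathbb EZ^2\le C\Delta$.

Finally, combine (10), (11) and Proposition 2(i) by Minkowski's inequality, using $\mathbb E\|g-g^*\|_{\mathcal D}^2=\|g-g^*\|^2$. The exceptional event in Proposition 2 adds at most $CU^2/N\le C\Delta$ to the risk. This proves (5). ∎

### B.5 Proof of Theorem 3

*Construction.* Let $\theta$ correspond to $a$ in (7). Fix $\theta_0\in(0,\theta)$ with $\theta_0/(\sin\theta\cos\theta)<\eta$. Implied constants in this proof may depend on $\theta$, $\theta_0$ and $n_{\min}$. Put $\omega=(\theta-\theta_0)/K$ and $\theta_k=\theta_0+k\omega$, and define

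$$
\alpha_k=\frac\omega{2\sin\theta_k},\qquad \beta_k=\alpha_k\cos\theta_k\qquad(1\le k\le K),
$$

$$
\alpha_{K+1}=\Big(\frac\omega{4\sin\theta\cos\theta}\Big)^{1/2},\qquad\beta_{K+1}=\alpha_{K+1}\cos\theta .
$$

Let $r_1,\dots,r_K,w_1,w_2$ be independent uniform signs, and set $r_{K+1}=w_1w_2$. Define

$$
y=g^*=\sum_{k=1}^{K+1}\alpha_kr_k,\qquad G=\sum_{k=1}^{K+1}\beta_kr_k,\qquad H=\frac{\max\{-1/2,\min(G,1/2)\}}{1+2\omega/\theta_0}.
$$

Given the signs, let $z_1,\dots,z_{K^2}$ be independent Bernoulli variables with mean $1/2+H$. The covariates are $r_1,\dots,r_K$, $w_1$, $w_2$ and the $z_j$. Take $g=K^{-2}\sum_jz_j-1/2$. Then $\|g\|_{\mathrm{TV}}\le1$, and $|g^*|\le\theta/(2\sin\theta_0)+\alpha_{K+1}$ is bounded uniformly in $K$.

*Distance from $g$.* We have $\|g-H\|^2\le1/(4K^2)$, $\mathbb EG^2=O(1/K)$ and $\mathbb EG^4\le3(\mathbb EG^2)^2$. Clipping changes $G$ by at most $G^2$. Hence $\|g-G\|=O(1/K)$. Next,

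$$
4K\|G-g^*\|^2=(\theta-\theta_0)\left\{\omega\sum_{k=1}^K\tan^2\frac{\theta_k}2+\frac{(1-\cos\theta)^2}{\sin\theta\cos\theta}\right\}.
$$

The limit of the Riemann sum is at most $\int_0^\theta\tan^2(u/2)\,du=2\tan(\theta/2)-\theta$. Also,

$$
2\tan\frac\theta2+\frac{(1-\cos\theta)^2}{\sin\theta\cos\theta}=\tan\theta .
$$

Therefore $\limsup4K\|g-g^*\|^2\le(\theta-\theta_0)(\tan\theta-\theta)<a$.

*The splits.* For $k\le K$, let $\mathrm t$ be a box that fixes exactly $r_1,\dots,r_{k-1}$. The absolute covariance of $g^*$ with the split on $r_i$ is $\alpha_i/2$ for $k\le i\le K$. For the splits on $w_1$ and $w_2$, it is zero. For the split on any $z_j$, it is $|\operatorname{Cov}_{\mathrm t}(g^*,H)|$.

Clipping is nondecreasing and 1-Lipschitz, so $0\le\operatorname{Cov}_{\mathrm t}(r_i,H)\le\beta_i/(1+2\omega/\theta_0)$ for $k\le i\le K+1$. Since $\cos u/\sin^2u$ and $(\sin u)/u$ are decreasing on $(0,\pi/2)$,

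$$
\sum_{i=k}^{K+1}\alpha_i\beta_i\le\frac\omega4\int_{\theta_{k-1}}^\theta\frac{\cos u}{\sin^2u}\,du+\frac\omega{4\sin\theta}=\frac\omega{4\sin\theta_{k-1}}\le\frac{\alpha_k}2\Big(1+\frac\omega{\theta_0}\Big).
$$

It follows that

$$
|\operatorname{Cov}_{\mathrm t}(g^*,H)|\le\frac{\alpha_k}2\cdot\frac{1+\omega/\theta_0}{1+2\omega/\theta_0}.
$$

Moreover, $\alpha_i-\alpha_{i+1}\ge(\omega^2/2)\cos\theta$ for $i<K$. The split on $r_k$ therefore exceeds every other split in absolute covariance by at least a constant times $K^{-2}$.

On these boxes $\mathbb P(\mathrm t)\ge2^{-K}$, so $\zeta(\mathrm t)=O(\log^{-5/2}N)=o(K^{-2})$. By Proposition 2(ii)–(iii) and induction on $k$, with probability tending to one CovRT splits on $r_1,\dots,r_K$ in this order along every path. Its fit is then a function of $r_1,\dots,r_K$ alone. Since $r_{K+1}$ is independent of these variables,

$$
4K\|\hat g_K-g^*\|^2\ge4K\alpha_{K+1}^2=\frac{\theta-\theta_0}{\sin\theta\cos\theta}>\Psi(a)-\eta .
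$$

Taking expectations proves the theorem. ∎

### B.6 Proof of Theorem 4

For the stated depth, $K\sim\log_2N$ and $K\Delta\to0$. Apply Theorem 2 with $g=g^*$, let $N\to\infty$, and then let $\theta\to0$. This proves the upper bound.

For the lower bound, put $h=(\log N)^{-1/4}$. Let $\Theta$ have density $q(u)=h^{-1}\cos^2\{\pi(u-1/2)/(2h)\}$ on $|u-1/2|\le h$, for which $\int q'^2/q=\pi^2/h^2$. Given $\Theta$, let $x_1,\dots,x_p$ be independent Bernoulli$(\Theta)$ variables with average $\bar x$. Set $y=g^*=V(\bar x-1/2)$. This distribution belongs to $\mathcal P$.

Fix a tree function $f$ with at most $N$ leaves. After redundant splits are removed, each split reads a coordinate not yet read on its path. Given $\Theta=u$, a leaf reached after $n_1$ ones and $n_0$ zeros has probability $u^{n_1}(1-u)^{n_0}$.

Let $\ell(u)$ be the expected path length. Each newly read coordinate is Bernoulli$(u)$ given the past, so the entropy of the leaf is $\ell(u)H_2(u)$, where $H_2$ is the binary entropy in bits. This entropy is at most $\log_2N$. The score of the leaf is the sum along the path of the martingale differences $(x_j-u)/\{u(1-u)\}$. Its Fisher information therefore satisfies, uniformly in $|u-1/2|\le h$,

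$$
J(u)=\frac{\ell(u)}{u(1-u)}\le\frac{\log_2N}{u(1-u)H_2(u)}=(4+o(1))\log_2N .
$$

We use the van Trees inequality (Gill and Levit, 1995). It applies to a model with finitely many outcomes and smooth positive probabilities, and a smooth prior density $q$ vanishing at the ends of its interval. It states that every estimator of $\Theta$ has mean squared error at least $\{\mathbb EJ(\Theta)+\int q'^2/q\}^{-1}$. Hence

$$
\mathbb E\{f(\mathbf x)/V+1/2-\Theta\}^2\ge\frac{1-o(1)}{4\log_2N}.
$$

Also $\mathbb E(\bar x-\Theta)^2\le1/(4p)=o(1/\log N)$. The triangle inequality gives $\|f-g^*\|^2\ge(1-o(1))V^2/(4\log_2N)$, uniformly in $f$. The bound thus holds for every realization of any estimator $\hat f$. ∎

### B.7 Proof of Lemma 3

Write $M=\mathbb E_{\mathrm t}g^*$, $A=A_{g^*}(\mathrm t)$ and $\Phi=\Phi(\mathrm t)$. At $u=M$, both expectations in the definition of $\Phi$ equal $A/2$. At any other $u$, one of them is at least $A/2$. Thus $A/2\le\Phi^2\le2A$.

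Fix a minimizing $u$, and choose a child $\mathrm t'$ at random with probabilities $P_L,P_R$. Define

$$
Z_1=\mathbb E_{\mathrm t'}(g^*-u)_+,\qquad Z_2=\mathbb E_{\mathrm t'}(u-g^*)_+,\qquad a_i=\sqrt{\mathbb EZ_i},\qquad b_i=\mathbb E\sqrt{Z_i}.
$$

Then $a_1+a_2=\Phi$ and $\mathbb E\Phi(\mathrm t')\le b_1+b_2$. By Cauchy–Schwarz,

$$
\mathbb E|Z_i-a_i^2|\le\big\{\mathbb E(\sqrt{Z_i}-a_i)^2\;\mathbb E(\sqrt{Z_i}+a_i)^2\big\}^{1/2}=2a_i\sqrt{a_i^2-b_i^2}.
$$

We have $Z_1-Z_2=\mathbb E_{\mathrm t'}g^*-u$ and $\mathbb E|\mathbb E_{\mathrm t'}g^*-M|=2c$. The triangle inequality and a second use of Cauchy–Schwarz give

$$
c\le\sum_{i=1}^2a_i\sqrt{(a_i-b_i)(a_i+b_i)}\le\Phi\sqrt{\Phi^2-(b_1+b_2)^2}.
$$

Therefore $b_1+b_2\le\Phi(1-c^2/\Phi^4)^{1/2}\le\Phi\exp\{-c^2/(8A^2)\}$. ∎

### B.8 Proof of Theorem 5

Work with $\tilde g_K$ on the event of Proposition 2, and ignore nodes of probability zero. By (8), clipping and the exceptional event together cost at most $C\Delta$. Put $V=\|g\|_{\mathrm{TV}}$, $\chi=\chi(g)$ and $r=g^*-g$. Proposition 2(ii) gives

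$$
\|\tilde g_K-g^*\|^2\le\sum_{\text{leaves }\mathrm t}\mathbb P(\mathrm t)\operatorname{Var}_{\mathrm t}(g^*)+CK\Delta. \tag{12}
$$

Call a node of depth less than $K$ *active* if

$$
c_{g^*}(\mathrm t)>\eta A_r(\mathrm t)+4\zeta(\mathrm t),
$$

and *inactive* otherwise.

*Active nodes.* Since $c_{g^*}\le B$, Proposition 2(ii) shows that an active node has $N_{\mathrm t}>n_{\min}$. By Proposition 2(iii), its empirical criterion is positive, so it is split. The chosen split has absolute population covariance at least $c_{g^*}-2\zeta\ge c_{g^*}/2$. Using $c_r\le A_r/2$ and $\chi\ge2$, we also have

$$
A_{g^*}\le A_g+A_r\le\chi(c_{g^*}+A_r/2)+A_r\le\chi(c_{g^*}+A_r)\le\frac{2\chi}\eta\,c_{g^*}.
$$

By Lemma 3, the split contracts the potential by the factor $\rho=\exp\{-\eta^2/(128\chi^2)\}$.

Cut the tree at the first inactive node on each path. This coarsens the partition, so it can only increase the sum in (12). The leaves of the cut tree form a set $\mathcal I$ of inactive nodes and a set $\mathcal A$ of depth-$K$ nodes whose ancestors are all active. Induction on the depth gives

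$$
\sum_{\mathrm t\in\mathcal A}\mathbb P(\mathrm t)\Phi(\mathrm t)\le\rho^K\,\Phi(\mathbb R^p)\le\rho^K\sqrt{2B}.
$$

On every box, $A_{g^*}\le B$ and $\operatorname{Var}_{\mathrm t}(g^*)\le BA_{g^*}\le\sqrt2B^{3/2}\Phi$. Thus $\mathcal A$ contributes at most $2B^2\rho^K$.

*Inactive nodes.* For $\mathrm t\in\mathcal I$, Lemma 1 and $A_r\le2\mathbb E_{\mathrm t}|r|$ give

$$
\begin{aligned}
\operatorname{Var}_{\mathrm t}(g^*)&=\operatorname{Var}_{\mathrm t}(r)+2\operatorname{Cov}_{\mathrm t}(g^*,g)-\operatorname{Var}_{\mathrm t}(g)\\
&\le\mathbb E_{\mathrm t}r^2+4\eta V\,\mathbb E_{\mathrm t}|r|+8V\zeta(\mathrm t).
\end{aligned}
$$

There are at most $2^K$ such nodes, so $\sum_{\mathcal I}\mathbb P(\mathrm t)\zeta(\mathrm t)\le C\sqrt{K\Delta}$ by Cauchy–Schwarz. Hence $\mathcal I$ contributes at most $\|r\|^2+4\eta V\|r\|_1+CV\sqrt{K\Delta}$. Substituting both contributions into (12) proves the theorem. ∎

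For Corollary 1, note that $K\Delta=O(N^{-\xi/2}\log^3N)$ and $256\log2<180$.

### B.9 Proof of Proposition 1

Fix a box $\mathrm t$ of positive probability.

(a) The covariates remain independent given $\mathrm t$, so

$$
A_{g_j}(\mathrm t)=2\operatorname{Cov}_{\mathrm t}\{g_j,I(g_j>\mathbb E_{\mathrm t}g_j)\}=2\operatorname{Cov}_{\mathrm t}\{g,I(g_j>\mathbb E_{\mathrm t}g_j)\}.
$$

Summing over $j$ and applying Lemma 1 gives $A_g\le\sum_jA_{g_j}\le2m\,c_g$.

(b) Let $Q$ be the reference product measure conditioned on the $S$-coordinates of $\mathrm t$. It is again a product measure. The law of $\mathbf x_S$ given $\mathrm t$ has a density with respect to $Q$ that lies in $[1/\kappa,\kappa]$.

Shift each $g_j$ to have $Q$-median zero, and put $d=\sum_j\mathbb E_Q|g_j|$. Then $A_g(\mathrm t)\le2\kappa d$, so we may assume $d>0$. Let $u_j$ be $g_j$ clipped to $[-\tau,\tau]$, where $\tau=3\kappa^2d$. Put

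$$
v_j=g_j-u_j,\qquad u=\sum_ju_j,\qquad b=\sum_j\mathbb E_Q|u_j|,
$$

so that $\sum_j\mathbb E_Q|v_j|=d-b$.

We have $u_jv_j=\tau|v_j|$ and $\mathbb E_{\mathrm t}|u|\le\kappa d$. For $i\ne j$, we have $\mathbb E_{\mathrm t}|u_iv_j|\le\kappa\,\mathbb E_Q|u_i|\,\mathbb E_Q|v_j|$. Consequently,

$$
\operatorname{Cov}_{\mathrm t}(u,v_j)\ge(\tau-\kappa d)\,\mathbb E_{\mathrm t}|v_j|-\kappa d\,\mathbb E_Q|v_j|\ge d\,\mathbb E_Q|v_j| .
$$

Zero is a $Q$-median of $u_j$, so $\operatorname{Var}_Q(u_j)\ge(\mathbb E_Q|u_j|)^2$. This gives $\operatorname{Var}_{\mathrm t}(u)\ge\operatorname{Var}_Q(u)/\kappa\ge b^2/(\kappa|S|)$. Adding these bounds,

$$
\operatorname{Cov}_{\mathrm t}(u,g)\ge\frac{b^2}{\kappa|S|}+d(d-b)\ge\frac{3d^2}{4\kappa|S|}.
$$

The representation $u_j=-\tau+\int_{-\tau}^\tau I(g_j>z)\,dz$ shows that $\|u\|_{\mathrm{TV}}\le2\tau m$. Lemma 1 now gives $c_g(\mathrm t)\ge d/(8\kappa^3|S|m)$. Together with $A_g(\mathrm t)\le2\kappa d$, this proves (b).

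(c) We use the classical bound on threshold weights (Muroga et al., 1961) and recall its proof. Write $g=\beta_0+\beta^\top z$, where $z\in\{-1,1\}^m$ encodes the $m$ indicators. On this cube, let $\epsilon(z)=1$ if $\beta_0+\beta^\top z>\mathbb E_{\mathrm t}g$, and $\epsilon(z)=-1$ otherwise. The polyhedron

$$
\{(a_0,a):\ \epsilon(z)(a_0+a^\top z)\ge1\ \text{ for all }z\in\{-1,1\}^m\}
$$

is nonempty and contains no line, so it has a vertex. The vertex solves a nonsingular system of order $m+1$ whose coefficients and right-hand sides are $\pm1$. A determinant of this order with entries $\pm1$ is divisible by $2^m$, and Hadamard's inequality bounds its absolute value by $(m+1)^{(m+1)/2}$. Cramer's rule gives $|a_i|\le2^{-m}(m+1)^{(m+1)/2}$.

Since $2m\le2^m$, the function $\psi=a_0+a^\top z$ satisfies $\|\psi\|_{\mathrm{TV}}\le(m+1)^{(m+1)/2}$. By the choice of signs and Lemma 1,

$$
A_g(\mathrm t)\le\mathbb E_{\mathrm t}\{(g-\mathbb E_{\mathrm t}g)\psi\}\le(m+1)^{(m+1)/2}\,c_g(\mathrm t).
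$$

This proves (c). ∎
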